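# Empirical Bayes PCA at all signal strengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The EB-PCA algorithm of Zhong, Su and Fan learns the priors of a spiked matrix model by nonparametric maximum likelihood, and matches a Bayes Approximate Message Passing (AMP) algorithm that knows them. This guarantee requires a known rank, distinct spikes above the spectral threshold, and a uniform Lipschitz condition that excludes unrestricted maximum likelihood. We remove these requirements. Above the threshold, the unmodified algorithm follows the oracle state evolution for all priors with finite second moments, even when spikes are tied. We then give a polynomial-time extension whose only input is the data matrix. It applies to every finite rank, all signal strengths, and all priors with finite fourth moments. Up to an arbitrarily small loss in signal-to-noise ratio, it is as accurate as Bayes AMP that knows the model and also receives vanishing side information about every component. In particular, it can recover components below the spectral threshold.

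## 1 Introduction

When a data matrix has comparable numbers of rows and columns, its sample principal components (PCs) are noisy versions of the true ones. Zhong, Su and Fan [ZSF22] proposed EB-PCA to remove part of this noise. The method estimates the joint distribution of the entries of the true PCs by the nonparametric maximum likelihood estimator (NPMLE), and uses this estimate inside an AMP iteration. Their main result [ZSF22, Theorem 5.4] states that the estimated priors are consistent and that EB-PCA has the state evolution of oracle Bayes AMP.

That theorem has two limitations. First, it assumes that the posterior mean is Lipschitz, uniformly over a weak neighborhood of each prior in the class being searched. In unit Gaussian noise, the prior $(1-\varepsilon)\delta_0+\varepsilon\delta_a$ has a posterior mean with maximal slope $a^2/4$, however small $\varepsilon$ is. The assumption therefore fails for the class of all distributions, which is the class that their implementation approximates.

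Second, the rank must be known, and the signal strengths must be distinct and *super-critical*, meaning that each produces an outlying singular value. Sub-critical components are discarded, which can be costly. Suppose that rows and columns each form three clusters, which a strong first PC separates. A weak second PC that is constant on the clusters is invisible to PCA, but it can be estimated almost perfectly by averaging within clusters.

Theorem 4.2 removes the Lipschitz and distinctness assumptions without changing the algorithm. Theorem 4.3, our main result, also removes the assumptions of super-criticality and known rank, for an extension that we call *sequential EB-PCA*. We know of no earlier polynomial-time algorithm with this guarantee, even when the priors are known.

The results rest on three ideas.

1. **The likelihood controls the denoiser.** The posterior second moment at a data point is bounded in terms of its negative log-likelihood. For an approximate likelihood maximizer these terms are uniformly integrable, and this replaces the Lipschitz condition.

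2. **Known components expose hidden ones.** If the known components predict the mean of a hidden one, it is found by multiplying the data by a nonlinear function of them. If they predict only its covariance, we use a weighted eigenvalue problem. We show that this second step succeeds whenever state evolution is linearly unstable in the hidden directions.

3. **One limit describes all iterates.** The noise matrix acts asymptotically as a fixed operator between two $L^2$ spaces. This holds on a single event of probability one, so estimated denoisers and eigenvector computations can be interleaved freely.

### 1.1 Related literature

Montanari and Venkataramanan [MV21] proved state evolution with a spectral start and fixed Lipschitz denoisers. They also identified the random initial condition caused by tied spikes. Zhong, Wang and Fan [ZWF21] treated orthogonally invariant noise, and Nandy and Ma [NM24] developed empirical Bayes AMP for multimodal data. These procedures take one spectral step, at initialization. Our description of the sample PCs as a fixed point of linear AMP follows [MoV21, ZSF22, ZWF21].

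Spectral methods derived from linearized AMP have been analyzed for block-structured, multi-view and multi-index models [MKK24, YSL26, DHL26, KMP26]. Those works linearize at the uninformative fixed point. We use the same principle at a partly informative fixed point, where the weights are unknown functions of iterates that depend on the noise. Learning directions one after another is the staircase phenomenon, studied for AMP in multi-index models in [T+24]. Our bound on the noise spectrum uses [BBvH23, Leh99].

Bayes AMP is a natural benchmark because it is optimal among first-order methods [CMW20] and, in rank-one models, among low-degree polynomials [MW22, FJSW26]. The Bayes risk itself was computed by Miolane [Mio17].

Our NPMLE lemma combines the compactness argument of [KW56] with an inequality of the kind used in [JZ09]. Recent work gives quantitative NPMLE guarantees for approximately Gaussian or correlated errors [CDI26, HZ26]. Our lemma gives no rate, but needs only Wasserstein convergence of the data.

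The limit operator is built by Gaussian conditioning [Bol14, BM11], in a form close to [LW22]. Its splitting into two terms appears in [Yan20, JP24]. We select among candidate estimates by Gaussian data fission [LDWR21].

## 2 The sequential EB-PCA method

### 2.1 Model

We observe
$$\mathbf Y=\frac1n\mathbf X_*+\mathbf W\in\mathbb R^{n\times d},\qquad \mathbf X_*=\mathbf US\mathbf V^\top,\qquad S=\operatorname{diag}(s_1,\dots,s_k),$$
where $\mathbf W$ has i.i.d. $\mathcal N(0,1/n)$ entries. Put $\gamma=d/n$. The error of an estimate is
$$\operatorname{err}(\hat{\mathbf X})=\frac1{nd}\|\hat{\mathbf X}-\mathbf X_*\|_F^2 .$$

Component $i$ is super-critical if $s_i>\gamma^{-1/4}$. In that case define
$$\ell_i^2=\frac{(1+s_i^2)(1+\gamma s_i^2)}{s_i^2},\qquad \sigma_i^2=\frac{1+\gamma s_i^2}{\gamma s_i^2(1+s_i^2)},\qquad \bar\sigma_i^2=\frac{1+s_i^2}{s_i^2(1+\gamma s_i^2)},\tag{2.1}$$
and $\mu_i=(1-\sigma_i^2)^{1/2}$, $\bar\mu_i=(1-\bar\sigma_i^2)^{1/2}$. For distinct spikes, $\ell_i$ is the limiting singular value, and $\mu_i,\bar\mu_i$ are the limiting right and left alignments [BGN12].

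### 2.2 Empirical Bayes denoising and the EB-PCA iteration

Let $\theta(x\mid M,\Sigma,\pi)$ be the posterior mean of $\Theta\sim\pi$ given $x\sim\mathcal N(M\Theta,\Sigma)$. For a matrix $\mathbf G$ with rows $x_j$, let $\operatorname{MLE}(\mathbf G\mid M,\Sigma)$ be a prior in a class $\mathcal P$ that maximizes the average marginal log-likelihood of the rows, up to an error $o(1)$.

The *exemplar class* [LG08] consists of the priors supported on the points $M^{-1}x_j$. For this class, $n$ EM steps from uniform weights achieve error $O(n^{-1}\log n)$ [CT84].

Functions act on matrices row by row, $\nabla$ is the Jacobian, and $\langle\cdot\rangle$ is an average over rows. Given $(\mathbf U^{-1},\mathbf G^0,M_0,\Sigma_0,\hat S)$, the iteration of [ZSF22, Algorithm 1] is
$$\begin{aligned}
\pi_t&=\operatorname{MLE}(\mathbf G^t\mid M_t,\Sigma_t),&\theta_t&=\theta(\cdot\mid M_t,\Sigma_t,\pi_t),\\
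\mathbf V^t&=\theta_t(\mathbf G^t),&\mathbf F^t&=\mathbf Y\mathbf V^t-\gamma\,\mathbf U^{t-1}\langle\nabla\theta_t(\mathbf G^t)\rangle^\top,\\
\bar\Sigma_t&=(\mathbf V^t)^\top\mathbf V^t/n,&\bar M_t&=\bar\Sigma_t\hat S,\\
\bar\pi_t&=\operatorname{MLE}(\mathbf F^t\mid \bar M_t,\bar\Sigma_t),&\bar\theta_t&=\theta(\cdot\mid \bar M_t,\bar\Sigma_t,\bar\pi_t),\\
\mathbf U^t&=\bar\theta_t(\mathbf F^t),&\mathbf G^{t+1}&=\mathbf Y^\top\mathbf U^t-\mathbf V^t\langle\nabla\bar\theta_t(\mathbf F^t)\rangle^\top,\\
\Sigma_{t+1}&=(\mathbf U^t)^\top\mathbf U^t/n,&M_{t+1}&=\Sigma_{t+1}\hat S .
\end{aligned}\tag{2.2}$$

*EB-PCA* initializes this iteration as follows. It obtains $\hat S$ by equating $\ell_1,\dots,\ell_k$ with the top $k$ singular values of $\mathbf Y$. It takes $M_0,\Sigma_0$ to be the plug-in estimates of $\operatorname{diag}(\mu_i)$ and $\operatorname{diag}(\sigma_i^2)$. Finally $\mathbf G^0=\mathbf G_{\rm PCA}$ and $\mathbf U^{-1}=\mathbf F_{\rm PCA}\Sigma_0^{1/2}$, where $\mathbf F_{\rm PCA},\mathbf G_{\rm PCA}$ hold the top left and right singular vectors, scaled to lengths $\sqrt n$ and $\sqrt d$.

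### 2.3 Finding further components

The extension maintains a *pool* of matrices $\mathbf A\in\mathbb R^{n\times p}$, $\mathbf G\in\mathbb R^{d\times p}$, $\mathbf B\in\mathbb R^{d\times q}$ and $\mathbf F\in\mathbb R^{n\times q}$. Here $\mathbf G$ and $\mathbf F$ serve as bias-corrected versions of $\mathbf Y^\top\mathbf A$ and $\mathbf Y\mathbf B$. The pool starts empty, with current estimate $0$. A function of an empty row is a constant. Three kinds of *moves* append columns.

**EB move.** Choose integers $m,t$, a matrix $N\in\mathbb R^{m\times p}$, and a diagonal $\hat S\in\mathbb R^{m\times m}$. Run (2.2) with the exemplar class, starting from
$$\mathbf U^{-1}=\mathbf AN^\top,\quad \mathbf G^0=\mathbf GN^\top,\quad \Sigma_0=(\mathbf U^{-1})^\top\mathbf U^{-1}/n,\quad M_0=\Sigma_0\hat S .$$
For $0\le s\le t$, append $\mathbf U^s,\mathbf G^{s+1},\mathbf V^s,\mathbf F^s$ to $\mathbf A,\mathbf G,\mathbf B,\mathbf F$ respectively. The current estimate becomes $\mathbf U^t\hat S(\mathbf V^t)^\top$.

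**Probe.** Choose $\psi(x)=\cos(\omega^\top x+\varphi)$. A right probe appends $\psi(\mathbf G)$ to $\mathbf B$ and $\mathbf Y\psi(\mathbf G)-\gamma\mathbf A\langle\nabla\psi(\mathbf G)\rangle^\top$ to $\mathbf F$. A left probe appends $\psi(\mathbf F)$ to $\mathbf A$ and $\mathbf Y^\top\psi(\mathbf F)-\mathbf B\langle\nabla\psi(\mathbf F)\rangle^\top$ to $\mathbf G$.

**Weighted PCA.** A *weight function* of order $r$ has the form $\eta I_r+\Phi(x)\Phi(x)^\top$. Here $\eta>0$, and $\Phi(x)=\sum_l\Phi_l\cos(\omega_l^\top x+\varphi_l)$ is a finite sum with $\Phi_l\in\mathbb R^{r\times r}$. Choose two weight functions. Evaluate one on the rows of $\mathbf F$ to get $\bar C_1,\dots,\bar C_n$, and the other on the rows of $\mathbf G$ to get $C_1,\dots,C_d$. Form
$$\mathbf H=\mathbf D-\begin{pmatrix}0&\mathbf Y\\ \mathbf Y^\top&0\end{pmatrix}\otimes I_r,\qquad
\mathbf D=\operatorname{diag}\Big(\big(\bar C_i^{-1}+\gamma\langle C\rangle\big)_{i\le n},\ \big(C_j^{-1}+\langle\bar C\rangle\big)_{j\le d}\Big).\tag{2.3}$$
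Choose an integer $\kappa$ and real numbers $c_1,\dots,c_\kappa$. Let $\mathbf x_1,\dots,\mathbf x_\kappa$ be orthonormal eigenvectors for the $\kappa$ smallest eigenvalues of $\mathbf H$. Cut $\sqrt n\sum_lc_l\mathbf x_l$ into blocks $a_1,\dots,a_n,b_1,\dots,b_d\in\mathbb R^r$. Extend the rows of $\mathbf A,\mathbf G,\mathbf B,\mathbf F$ by $a_i,\ C_j^{-1}b_j,\ b_j,\ \bar C_i^{-1}a_i$ respectively.

### 2.4 Selecting the final estimate

A *program of size $L$* is a sequence of at most $L$ moves, with all integer parameters at most $L$ and all real parameters in $L^{-1}\mathbb Z\cap[-L,L]$. The number of such programs depends only on $L$. Let $L_n$ be any sequence tending to infinity slowly enough that this number is at most $n$ for large $n$.

**Algorithm 1 (sequential EB-PCA).**

1. Draw an independent copy $\mathbf W'$ of $\mathbf W$. With $\tau=n^{-1/4}$, set $\mathbf Y_{\rm tr}=(\mathbf Y+\tau\mathbf W')/\sqrt{1+\tau^2}$ and $\mathbf Y_{\rm val}=\mathbf Y-\mathbf W'/\tau$.
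2. Run every program of size $L_n$ on $\mathbf Y_{\rm tr}$, discarding any that meets an undefined operation.
3. Among their final estimates, return the one, $\hat{\mathbf X}$, that minimizes $\|\hat{\mathbf X}-n\mathbf Y_{\rm val}\|_F$.

If elementary functions and symmetric eigendecompositions are treated as exact, the number of operations is bounded by a fixed polynomial in $n+d$. The algorithm does not use $k$, $S$ or the priors.

## 3 Examples

Take $k=2$, $\gamma=1$, the same prior on both sides, and a sub-critical strength $s_2\le1$. EB-PCA applied to the one super-critical component gives a rank-one estimate, so its limiting error is at least $s_2^2$. The following claims are proved in Appendix E.

**Example 3.1 (three clusters).** Let the prior be uniform on the points $(\pm\sqrt{3/2},1/\sqrt2)$ and $(0,-\sqrt2)$. For every $s_2\in(0,1]$, the limiting error of Algorithm 1 tends to $0$ as $s_1\to\infty$. The improvement over EB-PCA is thus by an unbounded factor.

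**Example 3.2 (variation within one cluster).** Let $V_1$ and $\xi$ be independent random signs, and let $V_2=\sqrt2\,\xi\,\mathbf 1\{V_1=1\}$. No function of $V_1$ is correlated with $V_2$. Nevertheless, for $1/\sqrt2<s_2\le1$, the limiting error of Algorithm 1 is at most $1-1/(4s_2^2)+o(1)$ as $s_1\to\infty$, and $1-1/(4s_2^2)<s_2^2$.

## 4 Theoretical guarantees

### 4.1 Assumptions

We write $\xrightarrow{W_2}$ for Wasserstein-2 convergence of the empirical distribution of rows.

**Assumption 4.1.** As $n,d\to\infty$:

(a) $\mathbf W$ has i.i.d. $\mathcal N(0,1/n)$ entries.

(b) $k$, $\gamma=d/n$ and $s_1\ge\dots\ge s_k>0$ are fixed.

(c) $\mathbf U,\mathbf V$ are deterministic, with $\mathbf U\xrightarrow{W_2}U\sim\bar\pi_*$, $\mathbf V\xrightarrow{W_2}V\sim\pi_*$, and $\mathbb E[UU^\top]=\mathbb E[VV^\top]=I$.

This is [ZSF22, Assumption 5.1] without distinctness, super-criticality or the Lipschitz condition.

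### 4.2 State evolution for arbitrary priors

Let $Z\sim\mathcal N(0,I)$ be independent of $U,V$, and write $x^{\otimes2}=xx^\top$. The oracle state evolution starts from $M_{*,0}=\operatorname{diag}(\mu_i)$ and $\Sigma_{*,0}=\operatorname{diag}(\sigma_i^2)$, and sets
$$\begin{aligned}
G_t&=M_{*,t}V+\Sigma_{*,t}^{1/2}Z,&\bar\Sigma_{*,t}&=\gamma\,\mathbb E\big[\mathbb E[V\mid G_t]^{\otimes2}\big],&\bar M_{*,t}&=\bar\Sigma_{*,t}S,\\
F_t&=\bar M_{*,t}U+\bar\Sigma_{*,t}^{1/2}Z,&\Sigma_{*,t+1}&=\mathbb E\big[\mathbb E[U\mid F_t]^{\otimes2}\big],&M_{*,t+1}&=\Sigma_{*,t+1}S.
\end{aligned}$$

If the $s_i$ are distinct, fix the signs of the sample PCs by their alignment with the truth, as in [ZSF22], and put $\mathcal O=\{I\}$. Otherwise let $\mathcal O$ be the group of orthogonal matrices commuting with $S$. The PCs are identifiable only up to this group.

**Theorem 4.2.** Suppose Assumption 4.1 holds and $s_k>\gamma^{-1/4}$. Run EB-PCA with the exemplar class, or with any class $\mathcal P$ that contains the images of $\pi_*,\bar\pi_*$ under $\mathcal O$, such as the class of all distributions. There are $O_n\in\mathcal O$ such that almost surely, for every $t$, $O_n\pi_t\to\pi_*$ and $O_n\bar\pi_t\to\bar\pi_*$ weakly, and
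$$(\mathbf U,\mathbf F^tO_n^\top,\mathbf U^tO_n^\top)\xrightarrow{W_2}(U,F_t,\mathbb E[U\mid F_t]),\qquad
(\mathbf V,\mathbf G^tO_n^\top,\mathbf V^tO_n^\top)\xrightarrow{W_2}(V,G_t,\mathbb E[V\mid G_t]).$$

In particular, the squared errors of the estimated PCs converge to those of the oracle. This contains Theorem 5.4 and Corollary 5.5 of [ZSF22].

### 4.3 Limiting risk and Bayes optimality at all signal strengths

Put $u=S^{1/2}U$ and $v=S^{1/2}V$. For $Q\succeq0$ define
$$\Gamma(Q)=\mathbb E\big[\mathbb E[v\mid Q^{1/2}v+Z]^{\otimes2}\big],$$
and define $\bar\Gamma$ in the same way from $u$. The state evolution map and the error at a fixed point are
$$T(Q)=\bar\Gamma(\gamma\Gamma(Q)),\qquad R(Q)=\operatorname{Tr}S^2-\operatorname{Tr}[Q\,\Gamma(Q)].$$
The maps $\Gamma,\bar\Gamma$ are bounded, continuous and increasing in the semidefinite order (Lemma A.2). Hence $R$ is decreasing.

Our benchmark is Bayes AMP that knows $k$, $S$ and both priors. It also sees each row of $\mathbf US^{1/2}$ and $\mathbf VS^{1/2}$ in independent Gaussian noise, at signal-to-noise ratio $\varepsilon$. When the signal in $\mathbf Y$ is multiplied by $\sqrt\lambda$, its state evolution map is
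$$T_{\lambda,\varepsilon}(Q)=\lambda\bar\Gamma\big(\lambda\gamma\Gamma(Q)+\varepsilon I\big)+\varepsilon I .$$
Define the monotone limits
$$Q_{\rm si}(\lambda)=\lim_{\varepsilon\downarrow0}\lim_{t\to\infty}T_{\lambda,\varepsilon}^t(0),\qquad Q_{\rm alg}=\lim_{\lambda\uparrow1}Q_{\rm si}(\lambda).$$
The side information lets the oracle leave unstable fixed points. Algorithm 1 receives none.

**Theorem 4.3.** Suppose Assumption 4.1 holds and $\pi_*,\bar\pi_*$ have finite fourth moments. Then the output of Algorithm 1 satisfies
$$\limsup_{n\to\infty}\operatorname{err}(\hat{\mathbf X})\le R(Q_{\rm alg})\qquad\text{almost surely.}$$

The next proposition shows that this benchmark extends the one in [ZSF22], and that the limit $\lambda\uparrow1$ matters only at exceptional signal strengths. Let
$$Q_{\rm PCA}=\operatorname{diag}\left(\frac{\max(\gamma s_i^4-1,0)}{s_i(1+\gamma s_i^2)}\right).$$

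**Proposition 4.4.** Under Assumption 4.1:

(a) $Q_{\rm alg}$ is a fixed point of $T$, and $Q_{\rm alg}\succeq Q_{\rm PCA}$.

(b) If $s_k>\gamma^{-1/4}$, then $Q_{\rm alg}=\lim_tT^t(Q_{\rm PCA})$, the fixed point reached by EB-PCA.

(c) If $S$ is replaced by $cS$, then $Q_{\rm alg}=Q_{\rm si}(1)$ for all but countably many $c>0$.

**Corollary 4.5.** In Theorem 4.3, let the rows of $\mathbf U$ and $\mathbf V$ instead be the initial terms of independent i.i.d. sequences from $\bar\pi_*$ and $\pi_*$, with nonsingular covariance matrices. If $Q_{\rm alg}$ is the largest fixed point of $T$, then $\mathbb E\operatorname{err}(\hat{\mathbf X})$ and the Bayes risk both converge to $R(Q_{\rm alg})$.

## 5 Conclusion

In the Gaussian spiked model of finite rank, the accuracy of Bayes AMP with vanishing side information can be reached from the data alone. Dependence between components can be learned even when some of them leave no outlier in the spectrum.

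The results are asymptotic and give no rates. The exhaustive search in Algorithm 1 is designed for the proof, and we do not claim that it is practical. Natural next steps are to fit the probes and weights by local optimization, and to treat correlated or non-Gaussian noise.

## Appendix A. Preliminaries

For an array $\mathbf B$, let $|\mathbf B|^2$ be the average squared norm of its rows. Operators on $L^2$ act entrywise on random vectors. We write $\rho(\cdot)$ for the spectral radius.

### A.1 A limit operator for the data matrix

Let $Z_0,Z_1,\dots$ and $\bar Z_0,\bar Z_1,\dots$ be i.i.d. $\mathcal N(0,1)$, independent of $U,V$. Put
$$\mathcal H=L^2(V,Z_0,Z_1,\dots),\qquad\bar{\mathcal H}=L^2(U,\bar Z_0,\bar Z_1,\dots).$$
A *test function of depth $t$* in $\mathcal H$ is a bounded Lipschitz function of $(V,Z_0,\dots,Z_t)$, and similarly in $\bar{\mathcal H}$.

Choose orthonormal bases $(e_t)_{t\ge1}$ of $\mathcal H$ and $(\bar e_t)_{t\ge1}$ of $\bar{\mathcal H}$ in which $e_t,\bar e_t$ are test functions of depth $t-1$. To do so, take a dense sequence of test functions that includes infinitely many linearly independent ones of depth $0$. At step $t$, orthonormalize the first member of depth at most $t-1$ that is not yet in the span.

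Define isometries $J:\bar{\mathcal H}\to\mathcal H$ and $\bar J:\mathcal H\to\bar{\mathcal H}$ by $J\bar e_t=Z_t$ and $\bar Je_t=\bar Z_t$. The variables $J\alpha$ are centered, jointly Gaussian and independent of $V$, with $\mathbb E[J\alpha\,J\alpha']=\mathbb E[\alpha\alpha']$. The analogous statement holds for $\bar J$ and $U$.

We next couple these variables to $\mathbf W$. Start with independent standard Gaussian vectors $\mathbf z_0\in\mathbb R^d$ and $\bar{\mathbf z}_0\in\mathbb R^n$. For a test function $\psi$, let $\boldsymbol\psi$ be its evaluation on the rows of $(\mathbf V,\mathbf z_0,\mathbf z_1,\dots)$ or of $(\mathbf U,\bar{\mathbf z}_0,\bar{\mathbf z}_1,\dots)$.

At step $t\le\min(n,d)$, apply Gram–Schmidt to $\mathbf e_t$ and $\bar{\mathbf e}_t$ to obtain the next members of orthonormal families $\mathbf p_1,\dots,\mathbf p_t$ and $\bar{\mathbf p}_1,\dots,\bar{\mathbf p}_t$. In a degenerate case, extend the family by any fixed measurable rule. Let $\mathbf P_t,\bar{\mathbf P}_t$ project onto the orthogonal complements of these families. With fresh standard Gaussian vectors $\boldsymbol\xi_t,\bar{\boldsymbol\xi}_t$, set
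$$\bar{\mathbf z}_t=\sqrt n\,\bar{\mathbf P}_t\mathbf W\mathbf p_t+(I-\bar{\mathbf P}_t)\bar{\boldsymbol\xi}_t,\quad
\mathbf z_t=\sqrt n\,\mathbf P_t\mathbf W^\top\bar{\mathbf p}_t+(I-\mathbf P_t)\boldsymbol\xi_t,\quad
w_t=\sqrt n\,\bar{\mathbf p}_t^\top\mathbf W\mathbf p_t .$$

Let $\mathcal F_t$ be generated by the variables $\mathbf z_s,\bar{\mathbf z}_s,w_s$ with $s\le t$, and let $\mathbf W''$ be an independent copy of $\mathbf W$. The three pieces of $\mathbf W$ used at step $t$, together with $\bar{\mathbf P}_t\mathbf W\mathbf P_t$, are four orthogonal blocks of $\bar{\mathbf P}_{t-1}\mathbf W\mathbf P_{t-1}$. The block decomposition is $\mathcal F_{t-1}$-measurable. Induction therefore gives two facts:

- $\mathbf z_t,\bar{\mathbf z}_t,w_t$ are independent standard Gaussians, independent of $\mathcal F_{t-1}$.
- Given $\mathcal F_t$, the matrix $\bar{\mathbf P}_t\mathbf W\mathbf P_t$ has the law of $\bar{\mathbf P}_t\mathbf W''\mathbf P_t$.

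Put $\tilde{\mathbf W}_t=\mathbf W''+\bar{\mathbf P}_t(\mathbf W-\mathbf W'')\mathbf P_t$. Then
$$\tilde{\mathbf W}_t\text{ has the law of }\mathbf W,\qquad\tilde{\mathbf W}_t\text{ is independent of }\mathcal F_t,\qquad\operatorname{rank}(\mathbf W-\tilde{\mathbf W}_t)\le2t.\tag{A.1}$$

By Hoeffding's inequality, Gaussian tail bounds and Borel–Cantelli, the following hold almost surely for all $t$, together with their counterparts on the left side:
$$(\mathbf V,\mathbf z_0,\dots,\mathbf z_t)\xrightarrow{W_2}(V,Z_0,\dots,Z_t),\qquad w_t^2+\|(I-\mathbf P_t)\mathbf z_t\|^2=o(n).$$
Also $\|\mathbf W\|\to1+\sqrt\gamma$ almost surely. We work on this event from now on.

For a sequence of vectors $\mathbf b\in\mathbb R^d$ and $\beta\in\mathcal H$, write $\mathbf b\simeq\beta$ if for each $\delta>0$ some test function $\psi$ satisfies
$$\|\beta-\psi\|_{L^2}<\delta\qquad\text{and}\qquad\limsup_n|\mathbf b-\boldsymbol\psi|<\delta.$$
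We use the same notation on the left side, and column by column for arrays. The sequence $\mathbf b$ may depend on the sample point in any way.

Since $|\boldsymbol\psi|\to\|\psi\|_{L^2}$ for every test function, approximation gives the following rules.

- The relation $\simeq$ is linear. It is preserved by row-wise Lipschitz maps, and by products in which one factor is uniformly bounded.
- It implies joint $W_2$ convergence, and hence convergence of normalized inner products.
- If $\mathbf b_l\simeq\beta_l$, $\beta_l\to\beta$ and $\limsup_n|\mathbf b-\mathbf b_l|\to0$, then $\mathbf b\simeq\beta$. By truncation, $\mathbf V\simeq V$ and $\mathbf z_t\simeq Z_t$.
- Every $\beta\in\mathcal H$ has a sequence $\mathbf b\simeq\beta$, by a diagonal argument.

For random vectors $\alpha,\beta$ with entries in $\bar{\mathcal H},\mathcal H$ respectively, define
$$f(\beta)=\gamma\,\mathbb E[\beta v^\top]u+\sqrt\gamma\,\bar J\beta,\qquad g(\alpha)=\mathbb E[\alpha u^\top]v+J\alpha .$$

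**Lemma A.1.** Whenever $\mathbf A\simeq\alpha$ and $\mathbf B\simeq\beta$,
$$\mathbf Y\mathbf B\simeq f(\beta)+\gamma J^*\beta,\qquad \mathbf Y^\top\mathbf A\simeq g(\alpha)+\gamma^{-1/2}\bar J^*\alpha .$$

*Proof.* Convergence of inner products gives the signal terms. For the noise, note that $\sqrt n\,\bar{\mathbf p}_s^\top\mathbf W\mathbf p_t=\mathbf z_s^\top\mathbf p_t$ when $s<t$. Hence
$$\mathbf W(\sqrt d\,\mathbf p_t)=\sqrt\gamma\,\bar{\mathbf P}_t\bar{\mathbf z}_t+\sqrt\gamma\,w_t\bar{\mathbf p}_t+\gamma\sum_{s<t}\frac{\mathbf z_s^\top(\sqrt d\,\mathbf p_t)}d\,\sqrt n\,\bar{\mathbf p}_s .$$
The bases are orthonormal, so $\sqrt d\,\mathbf p_t\simeq e_t$ and $\sqrt n\,\bar{\mathbf p}_s\simeq\bar e_s$. Also $\mathbb E[Z_se_t]=0$ for $s\ge t$. The right side is therefore
$$\simeq\sqrt\gamma\,\bar Z_t+\gamma\sum_{s\ge1}\mathbb E[Z_se_t]\,\bar e_s=(\sqrt\gamma\,\bar J+\gamma J^*)e_t .$$
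This extends to all $\beta$ by linearity, because the operator and $\|\mathbf W\|$ are bounded. In the same way,
$$\mathbf W^\top(\sqrt n\,\bar{\mathbf p}_t)=\mathbf P_t\mathbf z_t+w_t\mathbf p_t+\sum_{s<t}(\bar{\mathbf z}_s^\top\bar{\mathbf p}_t)\mathbf p_s\simeq(J+\gamma^{-1/2}\bar J^*)\bar e_t.\qquad\square$$

Let $\psi$ be smooth, with at most linear growth and with a Jacobian of at most quadratic growth. Gaussian integration by parts gives
$$J^*\psi(g(\alpha))=\mathbb E[\nabla\psi(g(\alpha))]\,\alpha,\qquad\gamma^{-1/2}\bar J^*\psi(f(\beta))=\mathbb E[\nabla\psi(f(\beta))]\,\beta.\tag{A.2}$$
Thus the adjoint terms in Lemma A.1 are the corrections subtracted in (2.2) and in a probe.

### A.2 Gaussian channels

Let $Q(\alpha)$ be the second moment matrix of the $L^2$ projection of $u$ onto the span of the entries of $\alpha$. Define $\bar Q(\beta)$ in the same way from $v$.

Observing $g(\alpha)$ is equivalent to observing $Q(\alpha)^{1/2}v+Z$. Indeed, by linearity we may take the entries of $\alpha$ orthonormal. Then $g(\alpha)\sim\mathcal N(Mv,I)$ given $v$, with $M^\top M=Q(\alpha)$. Likewise $f(\beta)$ is equivalent to $(\gamma\bar Q(\beta))^{1/2}u+Z$. Comparing projections onto nested subspaces gives
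$$\begin{aligned}
\beta\text{ is a function of }g(\alpha)&\ \Longrightarrow\ \bar Q(\beta)\preceq\Gamma(Q(\alpha)),\\
\alpha\text{ is a function of }f(\beta)&\ \Longrightarrow\ Q(\alpha)\preceq\bar\Gamma(\gamma\bar Q(\beta)).
\end{aligned}\tag{A.3}$$
Equality holds if the span contains the entries of the posterior mean.

Let $C_Q=\operatorname{Cov}(v\mid Q^{1/2}v+Z)$ and $\mathcal K_Q(\Delta)=\mathbb E[C_Q\Delta C_Q]$. Define $\bar{\mathcal K}_Q$ from $u$.

**Lemma A.2.** On $\{Q\succeq0\}$, the map $\Gamma$ is increasing, continuous and at most $S$. If $\mathbb E\|v\|^4<\infty$, then $\mathcal K_Q$ is continuous there, and as $Q'\to Q$ in this set,
$$\Gamma(Q')=\Gamma(Q)+\mathcal K_Q(Q'-Q)+o(\|Q'-Q\|).$$
The same holds for $\bar\Gamma$ and $\bar{\mathcal K}_Q$.

*Proof.* The bound is Jensen's inequality. Increasing $Q$ amounts to adding a conditionally independent observation, which gives monotonicity.

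The posterior has density proportional to $w\mapsto\exp(-\frac12\|Q^{1/2}(v-w)+Z\|^2)$ with respect to the prior. This kernel is positive, bounded and continuous. So if $Q_l\to Q$ and $v_l\to v$ in $L^2$, the first two posterior moments converge in probability. Conditional expectations of a uniformly integrable family are uniformly integrable. Hence the values of $\Gamma$ converge, and so do those of $\mathcal K$ if $v_l\to v$ in $L^4$.

For a finitely supported prior and $Q\succ0$, the derivative of $\Gamma$ is $\mathcal K_Q$; see [RPD18] and [RMV19, equations (9)–(10)]. In that case
$$\Gamma(Q')-\Gamma(Q)=\int_0^1\mathcal K_{Q+x(Q'-Q)}(Q'-Q)\,dx .$$
The continuity just proved extends this identity to all priors with finite fourth moments and all $Q,Q'\succeq0$. The expansion follows. $\square$

## Appendix B. The NPMLE without a Lipschitz condition

**Lemma B.1.** Let $\Theta\sim\pi_*$ have a finite second moment, and let $G\mid\Theta\sim\mathcal N(M_*\Theta,\Sigma_*)$ with $M_*,\Sigma_*$ invertible. Suppose $\mathbf G\simeq G$ and $(M_n,\Sigma_n)\to(M_*,\Sigma_*)$. Let $\pi_n=\operatorname{MLE}(\mathbf G\mid M_n,\Sigma_n)$, over the exemplar class or over any classes containing $\pi_*$. Let $\theta_n,\theta_*$ be the estimated and true posterior mean functions. Then $\pi_n\to\pi_*$ weakly, and
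$$\theta_n(\mathbf G)\simeq\theta_*(G),\qquad\langle\nabla\theta_n(\mathbf G)\rangle\to\mathbb E[\nabla\theta_*(G)].$$
Moreover, (A.2) applies to $\theta_*$.

*Proof.* Put
$$q_n(x,w)=\tfrac12\|\Sigma_n^{-1/2}(x-M_nw)\|^2,\qquad h_n(x)=-\log\int e^{-q_n(x,w)}\pi_n(dw)\ge0 .$$
Define $q_*,h_*$ from $(M_*,\Sigma_*,\pi_*)$.

We use one observation repeatedly. For $x$ in a compact set and $j\le2$, the functions $w\mapsto w^{\otimes j}e^{-q_*(x,w)}$ form a compact family of continuous functions vanishing at infinity. Their versions with $q_n$ converge to them uniformly. Their integrals against any vaguely convergent sequence of priors therefore converge locally uniformly in $x$.

*Step 1: a likelihood bound.* The classes contain priors $\pi_n'\to\pi_*$ in $W_2$. For the exemplar class this holds because $G$ has full support, so every open ball eventually contains an exemplar. Let $h_n'$ be defined from $q_n$ and $\pi_n'$. Then $h_n'\to h_*$ locally uniformly, and Jensen's inequality bounds $h_n'(x)$ and $h_*(x)$ by a constant times $1+\|x\|^2$. Hence
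$$\limsup_n\langle h_n(\mathbf G)\rangle\le\lim_n\langle h_n'(\mathbf G)\rangle=\mathbb Eh_*(G).\tag{B.1}$$

*Step 2: consistency.* Let the sub-probability measure $\pi$ be a subsequential vague limit of $\pi_n$. Define $h_\pi\in[0,\infty]$ from $q_*$ and $\pi$. Since $h_n\ge0$, truncation and (B.1) give $\mathbb Eh_\pi(G)\le\mathbb Eh_*(G)$.

Up to a common factor, $e^{-h_*}$ is the density of $G$ and $e^{-h_\pi}$ is a sub-probability density. Gibbs' inequality forces them to be equal, and Fourier transformation gives $\pi=\pi_*$. Thus $\pi_n\to\pi_*$ weakly. Consequently $h_n$, $\theta_n$ and
$$\nabla\theta_n(x)=\operatorname{Cov}_n(\Theta\mid x)M_n^\top\Sigma_n^{-1}$$
converge locally uniformly to their true counterparts.

*Step 3: the tails.* Under the estimated posterior, $\mathbb E_n[e^{q_n(x,\Theta)}\mid x]=e^{h_n(x)}$. By Jensen's inequality, $\mathbb E_n[q_n(x,\Theta)\mid x]\le h_n(x)$. So for a constant $c_0$ and all large $n$,
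$$\|\theta_n(x)\|^2+\|\nabla\theta_n(x)\|\le c_0\big(\|x\|^2+h_n(x)\big).\tag{B.2}$$
The same bound holds for $\theta_*$ and $h_*$, which gives the growth needed in (A.2).

Let $0\le\chi\le1$ be smooth and compactly supported. Subtracting $\langle(\chi h_n)(\mathbf G)\rangle\to\mathbb E(\chi h_*)(G)$ from (B.1) gives
$$\limsup_n\big\langle((1-\chi)h_n)(\mathbf G)\big\rangle\le\mathbb E\big[((1-\chi)h_*)(G)\big].$$
The right side vanishes as $\chi\uparrow1$. By $W_2$ convergence, the same is true with $\|x\|^2$ in place of $h_n$ and $h_*$. By (B.2), the contributions of $(1-\chi)\theta_n$ and $(1-\chi)\nabla\theta_n$ are therefore negligible as $\chi\uparrow1$. Finally, $\chi\theta_n$ and $\chi\nabla\theta_n$ converge uniformly to the Lipschitz functions $\chi\theta_*$ and $\chi\nabla\theta_*$. $\square$

## Appendix C. State evolution

### C.1 General initializations

Split the coordinates as $U=(U_+,U_-)$, $V=(V_+,V_-)$ and $S=\operatorname{diag}(S_+,S_-)$, with blocks of sizes $m$ and $r=k-m$. Call the split *closed* if
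$$\mathbb E[U_-\mid U_+]=0,\qquad\mathbb E[V_-\mid V_+]=0 .$$
The split with $r=0$ is closed.

**Proposition C.1.** Fix a closed split with $m\ge1$. Let $\alpha_{-1}\in\bar{\mathcal H}^m$ have $\mathbb E[\alpha_{-1}U_-^\top]=0$ and $\mathbb E[\alpha_{-1}U_+^\top]$ invertible. Run (2.2) with exemplar classes, or with classes containing the laws of $U_+$ and $V_+$. Suppose that
$$\mathbf U^{-1}\simeq\alpha_{-1},\quad\mathbf G^0\simeq g(\alpha_{-1}),\quad M_0\to\mathbb E[\alpha_{-1}U_+^\top]S_+,\quad\Sigma_0\to\mathbb E[\alpha_{-1}^{\otimes2}],\quad\hat S\to S_+ .$$
Define $\beta_t=\mathbb E[V_+\mid g(\alpha_{t-1})]$ and $\alpha_t=\mathbb E[U_+\mid f(\beta_t)]$. Then $\pi_t,\bar\pi_t$ converge weakly to the laws of $V_+,U_+$, and
$$\mathbf V^t\simeq\beta_t,\qquad\mathbf F^t\simeq f(\beta_t),\qquad\mathbf U^t\simeq\alpha_t,\qquad\mathbf G^{t+1}\simeq g(\alpha_t).$$
With $Q_t=Q(\alpha_{t-1})$, we have $\bar Q(\beta_t)=\Gamma(Q_t)$, $Q_{t+1}=T(Q_t)$, and
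$$\operatorname{err}\big(\mathbf U^t\hat S(\mathbf V^t)^\top\big)\to\operatorname{Tr}S^2-\operatorname{Tr}[Q_{t+1}\Gamma(Q_t)].\tag{C.1}$$

*Proof.* The entries of $\alpha_{-1}$ are linearly independent, so the limit of $\Sigma_0$ is invertible. Lemma B.1 applies with $G=g(\alpha_{-1})$ and $\Theta=V_+$. It gives consistency of $\pi_0$, the relation $\mathbf V^0\simeq\beta_0$, and convergence of the average Jacobian. Lemma A.1 and (A.2) then give $\mathbf F^0\simeq f(\beta_0)$.

The variable $\beta_0$ is a function of $V_+$ and of noise independent of $V$. Since the split is closed, $\mathbb E[\beta_0V_-^\top]=0$. Also $\mathbb E[\beta_0V_+^\top]=\mathbb E[\beta_0^{\otimes2}]$. This matrix is invertible, because $\mathbb E[G\beta_0^\top]=\mathbb E[GV_+^\top]=\lim M_0$ is invertible. Finally,
$$\bar\Sigma_0\to\gamma\,\mathbb E[\beta_0^{\otimes2}],\qquad\bar M_0\to\gamma\,\mathbb E[\beta_0V_+^\top]S_+ ,$$
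and these are the parameters of the law of $f(\beta_0)$ given $U_+$. The hypotheses now hold with the two sides exchanged, so induction applies.

By closedness, $\mathbb E[v\mid g(\alpha_{t-1})]=(S_+^{1/2}\beta_t,0)$ and $\mathbb E[u\mid f(\beta_t)]=(S_+^{1/2}\alpha_t,0)$. Equality therefore holds in (A.3), which gives the recursion for $Q_t$. Expanding the squared error and using convergence of inner products gives (C.1). $\square$

### C.2 Proof of Theorem 4.2

Since $\sigma_i,\bar\sigma_i<1$, the contraction principle gives a unique solution $(\phi_i,\zeta_i)\in\bar{\mathcal H}\times\mathcal H$ of
$$\zeta_i=\mu_iV_i+\sigma_iJ\phi_i,\qquad\phi_i=\bar\mu_iU_i+\bar\sigma_i\bar J\zeta_i .$$
Taking inner products in these equations shows that $\mathbb E[\phi\phi^\top]=\mathbb E[\zeta\zeta^\top]=I$. From (2.1),
$$\mu_i=s_i\sigma_i\bar\mu_i,\qquad\bar\mu_i=\sqrt\gamma\,s_i\bar\sigma_i\mu_i,\qquad\ell_i=\frac1{\bar\sigma_i}+\sqrt\gamma\,\sigma_i=\frac{\sqrt\gamma}{\sigma_i}+\bar\sigma_i .$$
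The first two identities say that $\zeta_i=g(\sigma_i\phi_i)$ and $\phi_i=f(\bar\sigma_i\zeta_i/\sqrt\gamma)$. Also $J^*\zeta_i=\sigma_i\phi_i$ and $\bar J^*\phi_i=\bar\sigma_i\zeta_i$. Choose $\tilde{\mathbf f}_i\simeq\phi_i$ and $\tilde{\mathbf g}_i\simeq\zeta_i$. Lemma A.1 gives
$$\mathbf Y\tilde{\mathbf g}_i\simeq\sqrt\gamma\,\ell_i\phi_i,\qquad\mathbf Y^\top\tilde{\mathbf f}_i\simeq\gamma^{-1/2}\ell_i\zeta_i .$$

Thus $(\tilde{\mathbf f}_i/\sqrt n,\tilde{\mathbf g}_i/\sqrt d)$ are $k$ asymptotically orthonormal approximate singular pairs, with values $\ell_i>1+\sqrt\gamma$. The $(k+1)$-th singular value of $\mathbf Y$ is at most $\|\mathbf W\|\to1+\sqrt\gamma$. So the top $k$ singular values converge to $\ell_1,\dots,\ell_k$. For each distinct limit, the corresponding singular subspaces are asymptotically spanned by the corresponding approximate pairs.

Above the threshold, $\ell_i$ is strictly increasing in $s_i$. Hence $\hat S\to S$, and there are $O_n\in\mathcal O$ with $\mathbf F_{\rm PCA}O_n^\top\simeq\phi$ and $\mathbf G_{\rm PCA}O_n^\top\simeq\zeta$.

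Now multiply all iterates by $O_n^\top$, conjugate all $k\times k$ matrices by $O_n$, and map all priors by $O_n$. The result is again a run of (2.2), with the exemplar class or with the class $O_n\mathcal P\ni\pi_*,\bar\pi_*$. Proposition C.1 applies with $r=0$ and $\alpha_{-1}=\Sigma_{*,0}^{1/2}\phi$. By induction, $(V,g(\alpha_{t-1}))$ and $(U,f(\beta_t))$ have the laws of $(V,G_t)$ and $(U,F_t)$. $\square$

## Appendix D. Analysis of weighted PCA

### D.1 A spectral gap for data-dependent weights

We use the following result. Let $X=E_0+\sum_{l\ge1}\xi_lE_l$, where the $E_l$ are real symmetric matrices of order $D\ge2$ and the $\xi_l$ are i.i.d. $\mathcal N(0,1)$. Put
$$\sigma^2=\Big\|\sum_{l\ge1}E_l^2\Big\|,\qquad\nu^2=\sup_{\|M\|_F\le1}\sum_{l\ge1}|\operatorname{Tr}E_lM|^2.$$
For any deterministic $\mathbf Z\succ0$ and $x\ge0$, with probability at least $1-e^{-x^2}$,
$$\lambda_{\max}(X)\le\lambda_{\max}\Big(E_0+\mathbf Z^{-1}+\sum_{l\ge1}E_l\mathbf ZE_l\Big)+c_0\big(\sqrt{\nu\sigma}\,(\log D)^{3/4}+\nu x\big),\tag{D.1}$$
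where $c_0$ is universal. This is [BBvH23, Theorem 2.1] combined with Lehner's formula [BBvH23, Lemma 2.4], applied after adding a large multiple of the identity to $E_0$.

**Lemma D.1.** Let $C\in\mathcal H^{r\times r}$ and $\bar C\in\bar{\mathcal H}^{r\times r}$ be symmetric, with eigenvalues in $[\eta,1/\eta]$ for some $\eta>0$. Put $\mathcal K\Delta=\mathbb E[C\Delta C]$ and $\bar{\mathcal K}\Delta=\mathbb E[\bar C\Delta\bar C]$, and suppose $\rho(\gamma\bar{\mathcal K}\mathcal K)<1$. There are constants $c>0$ and $\kappa$ for which the following holds almost surely. For all arrays $(C_j)\simeq C$ and $(\bar C_i)\simeq\bar C$ of symmetric matrices with eigenvalues in $[\eta,1/\eta]$, the matrix $\mathbf H$ in (2.3) eventually has at most $\kappa$ eigenvalues below $c$.

*Proof.* By the spectral radius condition, there are symmetric $\Delta,\bar\Delta$ with $\bar\Delta-\gamma\mathcal K\Delta=I$ and $\Delta-\bar{\mathcal K}\bar\Delta=I$. Call an array of $n+d$ symmetric weights *good* if their eigenvalues lie in $[\eta,1/\eta]$ and
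$$\bar\Delta-\gamma\langle C\Delta C\rangle\succeq I/2,\qquad\Delta-\langle\bar C\bar\Delta\bar C\rangle\succeq I/2 .$$
Write $\mathbf H(\mathbf W)$ for (2.3) with $\mathbf W$ in place of $\mathbf Y$.

*Step 1: a deterministic good array.* Apply (D.1) to $X=-\mathbf H(\mathbf W)$. Here $E_0=-\mathbf D$, $\sigma^2=\max(1,\gamma)$ and $\nu^2=2r/n$. For small $h>0$, let $\mathbf Z$ be block diagonal with blocks $(\bar C_i^{-1}-h\bar\Delta)^{-1}$ and $(C_j^{-1}-h\Delta)^{-1}$.

The matrix on the right of (D.1) is then block diagonal. Its first $n$ blocks equal
$$-h\bar\Delta+\gamma\big\langle(C^{-1}-h\Delta)^{-1}-C\big\rangle=-h\big(\bar\Delta-\gamma\langle C\Delta C\rangle\big)+O(h^2).$$
Its last $d$ blocks equal $-h(\Delta-\langle\bar C\bar\Delta\bar C\rangle)+O(h^2)$. Fix $h$ so that all blocks are $\preceq-(h/3)I$ for every good array, and put $c=h/12$. There is then $c'>0$ such that, for large $n$ and uniformly over good arrays,
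$$\mathbb P\big(\lambda_{\min}(\mathbf H(\mathbf W))<2c\big)\le e^{-c'n}.\tag{D.2}$$

*Step 2: uniformity.* Choose $c_1>0$ so that two good arrays within $c_1$ in every row have matrices $\mathbf D$ within $c$ in operator norm. For $\delta>0$, choose matrices of test functions, of some depth $t$, within $\delta$ of $C,\bar C$ in $L^2$. Let $\mathcal A$ be the set of good arrays that are within $2\delta$, in $|\cdot|$, of the evaluations of these test functions on each side. This set is determined by $\mathcal F_t$, and it eventually contains any arrays as in the statement.

A member of $\mathcal A$ differs from the evaluations by more than $c_1/2$ on at most a fraction $(4\delta/c_1)^2$ of the rows. Fix a finite partition of the possible weights into cells of diameter at most $c_1$. Classify the members of $\mathcal A$ by their exceptional rows and by the cells of the weights on those rows. Two arrays in one class are within $c_1$ in every row. If $\delta$ is small enough, there are at most $e^{c'n/2}$ classes.

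Condition on $\mathcal F_t$, and apply (D.2) to the matrix $\tilde{\mathbf W}_t$ from (A.1) and one member of each class. By a union bound and Borel–Cantelli, eventually $\mathbf H(\tilde{\mathbf W}_t)\succeq cI$ for every array in $\mathcal A$. The difference $\mathbf H-\mathbf H(\tilde{\mathbf W}_t)$ has rank at most $\kappa=2r(k+2t)$, so interlacing finishes the proof. $\square$

### D.2 Escaping an unstable state

Call a pair $(\alpha,\beta)\in\bar{\mathcal H}^p\times\mathcal H^q$ *reachable* if both of the following hold.

1. $\alpha$ is a function of $f(\beta)$, and $\beta$ is a function of $g(\alpha)$.
2. Almost surely there are programs of size $L_n$, with a bounded number of moves, whose pools satisfy $\mathbf A\simeq\alpha$, $\mathbf G\simeq g(\alpha)$, $\mathbf B\simeq\beta$ and $\mathbf F\simeq f(\beta)$.

These programs may depend on the sample point. An *extension* of a pair appends entries to it.

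The empty pair is reachable. Since $L_n\to\infty$, bounded real parameters can be rounded to the grid with error $o(1)$. So by Lemma A.1 and (A.2), a reachable pair stays reachable when $\cos(\omega^\top g(\alpha)+\varphi)$ is appended to $\beta$, or $\cos(\omega^\top f(\beta)+\varphi)$ is appended to $\alpha$.

**Lemma D.2.** Assume finite fourth moments, and fix a closed split with $r\ge1$. Let $(\alpha,\beta)$ be reachable, with $\mathbb E[\alpha u_-^\top]=0$ and $\mathbb E[\beta v_-^\top]=0$. Let $C^\circ$ be the conditional expectation of $v_-v_-^\top$ given some function of $g(\alpha)$. Let $\bar C^\circ$ be that of $u_-u_-^\top$ given some function of $f(\beta)$. Suppose the map
$$\Delta\mapsto\gamma\,\mathbb E\big[\bar C^\circ\,\mathbb E[C^\circ\Delta C^\circ]\,\bar C^\circ\big]$$
on $\mathbb R^{r\times r}$ has spectral radius $\rho_0>1$. Then there is a reachable extension whose new entries $\alpha',\beta'$ satisfy $\mathbb E[\alpha'u_-^\top]\ne0$.

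*Proof. Step 1: the weights.* For random positive semidefinite matrices $C,\bar C$, define $\mathcal K,\bar{\mathcal K}$ as in Lemma D.1, and put
$$\mathcal M\Lambda=\mathbb E[C\Lambda v_-v_-^\top],\qquad\bar{\mathcal M}\Lambda=\mathbb E[\bar C\Lambda u_-u_-^\top].$$
All four maps depend continuously on $(C,\bar C)\in L^2$. At $(C^\circ,\bar C^\circ)$ we have $\mathcal M=\mathcal K$ and $\bar{\mathcal M}=\bar{\mathcal K}$.

Trigonometric polynomials are dense in $L^4$ of any probability measure, by duality and uniqueness of Fourier transforms. By approximating the square roots of $C^\circ,\bar C^\circ$, we obtain weight functions $C$ of $g(\alpha)$ and $\bar C$ of $f(\beta)$ that are arbitrarily close to $C^\circ,\bar C^\circ$ in $L^2$.

Both $\rho_1=\rho(\gamma\bar{\mathcal M}\mathcal M)$ and $\rho_2=\rho(\gamma\bar{\mathcal K}\mathcal K)$ are then close to $\rho_0>1$, so we may assume $\rho_2<\rho_1^2$. After multiplying both weight functions by $\rho_1^{-1/2}$,
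$$\rho(\gamma\bar{\mathcal M}\mathcal M)=1,\qquad\rho(\gamma\bar{\mathcal K}\mathcal K)<1.\tag{D.3}$$
The maps $\mathcal M,\bar{\mathcal M}$ are self-adjoint and positive semidefinite for the trace inner product. Their product thus has nonnegative real eigenvalues. By (D.3), there are real matrices $\Lambda\neq0$ and $\bar\Lambda$ with
$$\bar\Lambda=\gamma\mathcal M\Lambda,\qquad\Lambda=\bar{\mathcal M}\bar\Lambda.\tag{D.4}$$

*Step 2: a null vector in the limit.* Let $\mathcal G=\sigma(v_+,J\alpha)$ and $\bar{\mathcal G}=\sigma(u_+,\bar J\beta)$. By hypothesis, $g(\alpha),\beta,C$ are $\mathcal G$-measurable, and $f(\beta),\alpha,\bar C$ are $\bar{\mathcal G}$-measurable. Define
$$g^0=\Lambda v_-,\qquad f^0=\bar\Lambda u_-,\qquad g^{s+1}=J(\bar Cf^s),\qquad f^{s+1}=\sqrt\gamma\,\bar J(Cg^s).$$

We claim that $\mathbb E[g^s\mid\mathcal G]=0$ and $\mathbb E[f^s\mid\bar{\mathcal G}]=0$. For $s=0$ this is closedness. If it holds for $s$, then $\bar Cf^s$ is orthogonal to $\alpha$. The centered Gaussian vector $g^{s+1}$ is therefore independent of $(v,J\alpha)$. The same argument applies to $f^{s+1}$, proving the claim.

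For $s\ge1$, this independence also gives
$$\operatorname{Cov}f^{s+1}=\gamma\mathcal K(\operatorname{Cov}g^s),\qquad\operatorname{Cov}g^{s+1}=\bar{\mathcal K}(\operatorname{Cov}f^s).$$
By (D.3), the series $g'=\sum_sg^s$ and $f'=\sum_sf^s$ converge geometrically in $L^2$. Put $\alpha'=\bar Cf'$ and $\beta'=Cg'$. Then
$$g'=\Lambda v_-+J\alpha',\qquad f'=\bar\Lambda u_-+\sqrt\gamma\,\bar J\beta',\qquad\mathbb E[\beta'\mid\mathcal G]=0,\qquad\mathbb E[\alpha'\mid\bar{\mathcal G}]=0 .$$

In particular $\mathbb E[\beta'v_+^\top]=0$. Since $J\alpha'$ is independent of $(v,C)$, we also have $\mathbb E[\beta'v_-^\top]=\mathcal M\Lambda$. The analogous identities hold for $\alpha'$. With (D.4), they give
$$f'=f(\beta'),\qquad g'=g(\alpha'),\qquad\mathbb E[\alpha'u_-^\top]=\Lambda\ne0.\tag{D.5}$$

Next we show that $J^*\beta'=\mathbb E[C]\alpha'$. This means that $\mathbb E[(Ja)\beta']=\mathbb E[C]\,\mathbb E[a\alpha']$ for every $a\in\bar{\mathcal H}$. If $a$ is in the span of the entries of $\alpha$, both sides vanish. If $a$ is orthogonal to that span, then $(Ja,J\alpha')$ is independent of $(v,C)$, and the identity follows from $\beta'=C(\Lambda v_-+J\alpha')$. Similarly, $\bar J^*\alpha'=\sqrt\gamma\,\mathbb E[\bar C]\beta'$.

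Choose $\mathbf A'\simeq\alpha'$ and $\mathbf B'\simeq\beta'$. Lemma A.1 now gives
$$\mathbf Y\mathbf B'\simeq\big(\bar C^{-1}+\gamma\mathbb E[C]\big)\alpha',\qquad\mathbf Y^\top\mathbf A'\simeq\big(C^{-1}+\mathbb E[\bar C]\big)\beta'.\tag{D.6}$$

*Step 3: the move finds this vector.* Round the parameters of the two weight functions to the grid, and evaluate them on the pool. The resulting arrays satisfy $(C_j)\simeq C$ and $(\bar C_i)\simeq\bar C$. For large $n$, their eigenvalues lie in a fixed compact subset of $(0,\infty)$.

Stack the rows of $\mathbf A',\mathbf B'$ into a vector $\mathbf x$. By (D.6), $\|\mathbf H\mathbf x\|=o(\sqrt n)$. By Lemma D.1, the component of $\mathbf x$ orthogonal to the lowest $\kappa$ eigenvectors has norm at most $\|\mathbf H\mathbf x\|/c=o(\sqrt n)$.

The coefficients $\mathbf x_l^\top\mathbf x/\sqrt n$ are bounded. Take $c_l$ to be their roundings. The weighted PCA move then appends columns with limits $\alpha',g',\beta',f'$. By (D.5), the second condition of reachability holds. The first holds because $\alpha'=\bar Cf(\beta')$ and $\beta'=Cg(\alpha')$. $\square$

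## Appendix E. The limiting risk

We first record a comparison principle:
$$Q\succeq0\ \text{ and }\ T_{\lambda,0}(Q)\prec Q\quad\Longrightarrow\quad Q_{\rm si}(\lambda)\preceq Q.\tag{E.1}$$
Indeed, continuity gives $T_{\lambda,\varepsilon}(Q)\preceq Q$ for small $\varepsilon$. Monotonicity then gives $T^t_{\lambda,\varepsilon}(0)\preceq Q$ for all $t$.

### E.1 Proof of Theorem 4.3

The matrix $\mathbf Y_{\rm tr}$ satisfies Assumption 4.1, with $\mathbf U/\sqrt{1+\tau^2}$ in place of $\mathbf U$. This rescaling does not affect limiting errors. We apply the preceding appendices to $\mathbf Y_{\rm tr}$.

Choose a reachable pair $(\alpha,\beta)$ that maximizes $\operatorname{rank}Q(\alpha)+\operatorname{rank}\bar Q(\beta)$. Let
$$K=\ker Q(\alpha)=\ker\mathbb E[\alpha u^\top],\qquad\bar K=\ker\bar Q(\beta)=\ker\mathbb E[\beta v^\top].$$
Extensions can only shrink these kernels. By maximality, every reachable extension has the same kernels.

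*Step 1: the kernels define a closed split.* Let $x\in\bar K$. Right probes give reachable extensions, so $\mathbb E[x^\top v\,e^{\mathrm i\omega^\top g(\alpha)}]=0$ for every $\omega$. The row space of $\mathbb E[\alpha u^\top]$ is $K^\perp$. Dividing by the characteristic function of $J\alpha$, we get $\mathbb E[x^\top v\,e^{\mathrm iy^\top v}]=0$ for all $y\in K^\perp$. Writing $P$ for orthogonal projections, and arguing in the same way with left probes,
$$\mathbb E[x^\top v\mid P_{K^\perp}v]=0\quad(x\in\bar K),\qquad\mathbb E[x^\top u\mid P_{\bar K^\perp}u]=0\quad(x\in K).\tag{E.2}$$

Since $\mathbb E[vv^\top]=\mathbb E[uu^\top]=S$, this implies $S\bar K\subseteq K$ and $SK\subseteq\bar K$. Both subspaces are thus invariant under $S^2$, and hence under its positive square root $S$. As $S$ is invertible, $K=\bar K$.

Pass to an orthonormal eigenbasis of $S$ adapted to $K^\perp\oplus K$. This changes neither $\mathbf X_*$ nor $R(Q_{\rm alg})$. By (E.2), it gives a closed split with $r=\dim K$.

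*Step 2: EB moves approach a fixed point.* Put $Q_0=Q(\alpha)$ and $Q_t=T^t(Q_0)$. Reachability and (A.3) give $Q_0\preceq T(Q_0)$. So $Q_t$ increases to a fixed point $Q_\infty$ of $T$. By closedness, $\Gamma$ and $\bar\Gamma$ preserve the property of vanishing on $K$. Since also $Q_\infty\succeq Q_0$, we have $\ker Q_\infty=K$.

Suppose $m\ge1$. Choose $N$ so that $\alpha_{-1}=N\alpha$ is the projection of $U_+$ onto the span of the entries of $\alpha$. Then $\mathbb E[\alpha_{-1}U_+^\top]=\mathbb E[\alpha_{-1}^{\otimes2}]$ is invertible, $\mathbb E[\alpha_{-1}U_-^\top]=0$, and $Q(\alpha_{-1})=Q_0$.

Proposition C.1 therefore applies to the EB move whose real parameters are the roundings of $N$ and $S_+$. For each $t$, this move gives a reachable extension with new entries $(\alpha_s,\beta_s)_{0\le s\le t}$, and an estimate satisfying (C.1). Let $\hat{\mathbf X}_l$ be the final estimates of all the programs. Letting $t\to\infty$, we obtain
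$$\limsup_n\min_l\operatorname{err}(\hat{\mathbf X}_l)\le R(Q_\infty)\qquad\text{almost surely.}\tag{E.3}$$

If $m=0$, then $Q_\infty=0$, and the empty program gives (E.3). In that case take $\alpha_t,\beta_t$ to be empty below.

*Step 3: the fixed point is not linearly unstable on $K$.* Suppose $r\ge1$. If $Q$ vanishes on $K$, closedness makes $C_Q$ block diagonal, with lower block $\mathbb E[v_-v_-^\top\mid Q^{1/2}v+Z]$. The same holds on the left side. Hence
$$\mathcal L_Q=\gamma\,\bar{\mathcal K}_{\gamma\Gamma(Q)}\,\mathcal K_Q$$
preserves the matrices supported on the lower $r\times r$ block. We restrict $\mathcal L_Q$ to these matrices.

We claim that $\rho(\mathcal L_{Q_\infty})\le1$. Otherwise, Lemma A.2 gives $\rho(\mathcal L_{Q_t})>1$ for some finite $t$. Apply Lemma D.2 to the extension from Step 2, with
$$C^\circ=\mathbb E[v_-v_-^\top\mid g(\alpha_{t-1})],\qquad\bar C^\circ=\mathbb E[u_-u_-^\top\mid f(\beta_t)].$$
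It produces a reachable extension with a smaller kernel, which contradicts maximality.

*Step 4: comparison with the oracle.* Fix $\lambda<1$, write $\mathcal L=\mathcal L_{Q_\infty}$, and put
$$\Delta=\sum_{s\ge0}(\lambda\mathcal L)^sP_K,$$
with $\Delta=0$ if $r=0$. The series converges by Step 3. It satisfies $\Delta\succeq0$ and $\Delta-\lambda\mathcal L\Delta=P_K$.

For $h>0$, put $Q^h=Q_\infty+h\Delta$. Lemma A.2 gives $T(Q^h)=Q_\infty+h\mathcal L\Delta+o(h)$. Since $T_{\lambda,0}(Q)\preceq\lambda T(Q)$,
$$Q^h-T_{\lambda,0}(Q^h)\succeq(1-\lambda)Q_\infty+hP_K+o(h).$$
Because $\ker Q_\infty=K$, we have $(1-\lambda)Q_\infty+hP_K\succeq hI$ for small $h$. The right side is then positive definite, and (E.1) gives $Q_{\rm si}(\lambda)\preceq Q^h$. Let $h\downarrow0$ and then $\lambda\uparrow1$. This gives $Q_{\rm alg}\preceq Q_\infty$, so $R(Q_\infty)\le R(Q_{\rm alg})$.

*Step 5: selection.* The validation noise $\mathbf W-\mathbf W'/\tau$ is independent of $\mathbf Y_{\rm tr}$. Put $\delta_l=\operatorname{err}(\hat{\mathbf X}_l)^{1/2}$. Up to a term that does not depend on $l$,
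$$\frac1{nd}\|\hat{\mathbf X}_l-n\mathbf Y_{\rm val}\|_F^2=\delta_l^2-\delta_l\xi_l .$$
Given $\mathbf Y_{\rm tr}$, each $\xi_l$ is a centered Gaussian with variance at most $4(1+\tau^{-2})/d=O(n^{-1/2})$.

The selected index $\hat l$ satisfies $\delta_{\hat l}^2-\delta_l^2\le(\delta_{\hat l}+\delta_l)\max_j|\xi_j|$ for every $l$. Hence
$$\delta_{\hat l}\le\min_l\delta_l+\max_l|\xi_l|.\tag{E.4}$$
There are at most $n$ candidates, so $\max_l|\xi_l|\to0$ almost surely and in $L^2$. Together with (E.3) and Step 4, this proves the theorem. $\square$

### E.2 Proof of Proposition 4.4

(a) By continuity, $Q_{\lambda,\varepsilon}=\lim_tT^t_{\lambda,\varepsilon}(0)$ is a fixed point of $T_{\lambda,\varepsilon}$, and $Q_{\rm alg}$ is a fixed point of $T$.

Comparison with the best linear estimator gives $\Gamma(Q),\bar\Gamma(Q)\succeq S-(S^{-1}+Q)^{-1}$. Let $T_\lambda^{\rm lin}$ be $T_{\lambda,0}$ with both maps replaced by this lower bound. It is increasing, and it acts on diagonal matrices through scalar increasing concave maps. We have $Q_{\lambda,\varepsilon}\succeq\varepsilon I$ and $Q_{\lambda,\varepsilon}\succeq T_\lambda^{\rm lin}(Q_{\lambda,\varepsilon})$. Therefore
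$$Q_{\lambda,\varepsilon}\succeq\lim_t(T_\lambda^{\rm lin})^t(\varepsilon I)=\operatorname{diag}\left(\frac{\max(\lambda^2\gamma s_i^4-1,0)}{s_i(1+\lambda\gamma s_i^2)}\right).\tag{E.5}$$
Let $\varepsilon\downarrow0$ and $\lambda\uparrow1$.

(b) The PCA initialization in Appendix C.2 has $Q(\alpha_{-1})=Q_{\rm PCA}$, which is a fixed point of $T_1^{\rm lin}$. So $T^t(Q_{\rm PCA})$ increases to a fixed point $Q\succ0$ of $T$, and $Q\preceq Q_{\rm alg}$ by (a). For $\lambda<1$ we have $T_{\lambda,0}(Q)\preceq\lambda Q\prec Q$. Now (E.1) gives the reverse inequality.

(c) Replacing $S$ by $cS$ replaces $\Gamma(Q)$ by $c\Gamma(cQ)$, and similarly for $\bar\Gamma$. It therefore replaces $Q_{\rm si}(\lambda)$ by $c^{-1}Q_{\rm si}(c^2\lambda)$. The monotone function $Q_{\rm si}$ has at most countably many discontinuities. $\square$

### E.3 Proof of Corollary 4.5

Theorem 4.3 applies conditionally on the rows. The zero matrix is a candidate, and $\operatorname{err}(0)$ converges in $L^1$. By (E.4), $\operatorname{err}(\hat{\mathbf X})$ is uniformly integrable. Hence $\limsup_n\mathbb E\operatorname{err}(\hat{\mathbf X})\le R(Q_{\rm alg})$.

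For the lower bound we use [Mio17, Proposition 3]. For almost every $\lambda>0$, the Bayes risk for estimating $\mathbf X_*$ from $\sqrt\lambda\,\mathbf X_*/n+\mathbf W$ converges to $\operatorname{Tr}S^2-\operatorname{Tr}Q\bar Q$, for some solution of $Q=\bar\Gamma(\lambda\gamma\bar Q)$ and $\bar Q=\Gamma(\lambda Q)$.

The Bayes risk decreases with $\lambda$. Let $\lambda\downarrow1$ along such values, and pass to a subsequence on which the solutions converge. The limit inferior of the Bayes risk at $\lambda=1$ is then at least $R(Q)$ for some fixed point $Q$ of $T$. By hypothesis $Q\preceq Q_{\rm alg}$, so $R(Q)\ge R(Q_{\rm alg})$. $\square$

### E.4 The examples

In both examples $\Gamma=\bar\Gamma$. By Proposition 4.4(a), the channel with matrix $Q_{\rm alg}$ is at least as informative as $\sqrt{s_1^2-1}\,V_1+\mathcal N(0,1)$. It therefore determines $V_1$ with an error probability that is exponentially small in $s_1^2$.

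In Example 3.1, $V_1$ determines $V$. So $S-\Gamma(Q_{\rm alg})$ is exponentially small. Repeating the argument with $Q_{\rm alg}=\Gamma(\Gamma(Q_{\rm alg}))$ shows the same for $S-Q_{\rm alg}$. Thus $R(Q_{\rm alg})\to0$.

In Example 3.2, the symmetry $V_2\mapsto-V_2$ keeps all state matrices diagonal. The preceding argument shows that the first coordinate contributes $o(1)$ to $R(Q_{\rm alg})$.

For the second coordinate, let $y=Q^{1/2}v+Z$, and let $e$ be the probability that $\operatorname{sign}(y_1)\ne V_1$. Projecting $v_2$ onto $y_2\mathbf 1\{y_1>0\}$ gives
$$\Gamma(Q)_{22}\ge\frac{2a^2Q_{22}}{1+2aQ_{22}}\qquad\text{whenever }0<a\le(1-e)s_2 .$$
Fix $a\in(1/\sqrt2,s_2)$. By (E.5) and the linear lower bound on $\Gamma$, this inequality applies to both half-steps at $Q_{\lambda,\varepsilon}$, for all large $s_1$ and all $\lambda\ge1/2$.

Since $(Q_{\lambda,\varepsilon})_{22}>0$, iterating the inequality gives $(Q_{\lambda,\varepsilon})_{22}\ge(2\lambda a^2-1)/(2a)$. So $(Q_{\rm alg})_{22}$ and $\Gamma(Q_{\rm alg})_{22}$ are both at least $a-1/(2a)$. Letting $a\uparrow s_2$,
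$$\limsup_{s_1\to\infty}R(Q_{\rm alg})\le s_2^2-\Big(s_2-\frac1{2s_2}\Big)^2=1-\frac1{4s_2^2}.$$
Theorem 4.3 now gives both claims. $\square$
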